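# LIPSCHITZ REGULARIZED RELABELLING MOVES DECISION BOUNDARIES BY CURVATURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lipschitz regularization has been proposed as a way to correct dirty labels. We show that when the correction is repeated, the decision boundary moves by mean curvature, measured in the input norm and weighted by the data density. For models with Lipschitz constant $L$, the error is $O(\sqrt{\log L}/L)$, which is optimal up to the logarithm. The estimate holds through singularities and for every norm, including $\ell^1$ and $\ell^\infty$, where the limit is a crystalline curvature flow. A second result gives a rate for finitely many random data points. The proof also shows that the flow depends Hölder continuously on the norm.

## 1 INTRODUCTION

Oberman & Calder (2018) study the regularized training loss

$$J^n[u]=\frac1n\sum_{i=1}^n\ell(u(x_i),y_i)+\lambda\max(\operatorname{Lip}(u)-L_0,0).\tag{1}$$

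They prove that minimizers converge as $n\to\infty$, and conjecture that the regularizer corrects wrong labels. In their illustrations it removes isolated errors and leaves the classes in place. These illustrations are one dimensional, so the class boundaries have no curvature. This suggests the following problem.

*Problem* 1.1. [Repeated correction] Minimize (1), replace each label by the class that the minimizer predicts, and repeat. How does the decision boundary move? How does the motion depend on the norm used to define $\operatorname{Lip}(u)$?

We prove that each round advances the boundary by one time step of a curvature flow. For the square loss the step is $1/(24L^2)$, where $L=\max(\operatorname{Lip}(u),L_0)$. The anisotropy of the flow is set by the input norm. With uniform data, for example, balls of that norm shrink without changing shape.

We consider two classes and periodic data. As in Oberman & Calder (2018), we minimize over all Lipschitz functions. We do not treat curved data manifolds.

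**Definition 1.2.** Let $X=\mathbb R^m/\mathbb Z^m$, $m\ge2$, and let $\rho$ be a smooth positive probability density on $X$. Sets and functions on $X$ are identified with periodic ones on $\mathbb R^m$. Given a measurable class $E_0\ne\emptyset,X$, *relabelling* is the following iteration: $u_j:X\to[0,1]$ minimizes

$$\int_X\ell(u,\mathbf 1_{E_{j-1}})\,\rho\,dx+\lambda\max(\operatorname{Lip}(u)-L_0,0),\tag{2}$$

where $\lambda>0$ and $L_0\geq0$, and $E_j=\{u_j\ge1/2\}$.

### 1.1 RELATED WORK AND APPLICATIONS

Alternating smoothing with thresholding goes back to Merriman et al. (1992), who smoothed with the heat kernel. Convergence to mean curvature flow was proved by Evans (1993) and Barles & Georgelin (1995), and extended to other kernels by Ishii et al. (1999). Positive kernels do not reach every anisotropy: in three dimensions the Wulff shape must be a zonoid (Elsey & Esedoḡlu, 2018), which excludes the $\ell^1$ ball.

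In learning, the closest work is by Bungert et al. (2024), who show that a modified form of adversarial training is a monotone and consistent scheme for weighted mean curvature flow. Laux & Lelmi (2023) prove that thresholding on random graphs converges to such a flow. Both results are isotropic and give no rate for the evolution.

### 1.2 RELATED WORK ON CRYSTALLINE FLOWS AND RATES

When the unit ball is a polytope, curvature is nonlocal on facets and the flow is called crystalline. Well-posedness in all dimensions is due to Chambolle et al. (2017; 2019) and Giga & Požár (2018). Approximation schemes have been built from Total Variation denoising of the signed distance (Chambolle, 2004), nonlinear diffusion (Chambolle & Novaga, 2006), and lattice energies (Chambolle et al., 2024).

Rates are known for smooth evolutions (Ishii, 2005) and for the isotropic level set equation (Deckelnick, 2000). To our knowledge, no scheme was known to converge with a rate to crystalline flow from arbitrary initial sets, and continuity of that flow in the anisotropy was known only qualitatively.

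Our proof borrows several ideas. We track the distance between two evolving sets, as in Ilmanen (1993) and Chambolle et al. (2017), and give the two sets separate clocks, as in Crandall & Liggett (1971). The parameter $\alpha$ in Lemma A.2 is modelled on space-time contraction estimates for heat flow (Kuwada, 2015). The multiplier $\sigma$ in Lemma A.3 is a one dimensional transport density, of the kind used for sandpiles by Evans et al. (1997).

### 1.3 NORMS AND LIPSCHITZ CONSTANTS

Distances and Lipschitz constants are measured in a norm $\|\cdot\|$ on $\mathbb R^m$, with dual norm $\phi$. The norm is *regular* if both $\|\cdot\|$ and $\phi$ are smooth away from the origin. Every norm is a limit of regular norms. Fix $K\ge0$ such that

$$|\partial_v\rho|^2\le K\rho^2,\qquad \partial_v^2\rho\le K\rho\qquad\text{for all }\|v\|\le1.$$

For uniform data we take $K=0$.

**Definition 1.3.** For $w>0$, let $P_wE$ be the minimizer of $\int_X\ell(u,\mathbf 1_E)\rho\,dx$ over $u:X\to[0,1]$ with $\operatorname{Lip}(u)\le1/(2w)$.

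Under Assumption 2.2 below, this minimizer exists and is unique. The minimizer of (2) satisfies

$$u_j=P_{w_j}E_{j-1},\qquad w_j=\frac1{2L_j},\qquad L_j=\max(\operatorname{Lip}(u_j),L_0),\tag{3}$$

whenever $L_j>0$, because no $L_j$-Lipschitz competitor has a larger penalty.

## 2 RELABELLING AND CONVERGENCE

### 2.1 LIMITING PROBLEM

The limit is the gradient flow of the weighted perimeter $\int_{\partial E}\phi(\nu)\rho$, with mobility $\phi(\nu)$. In level set form it reads

$$\partial_tU=\phi(\nabla U)\,\frac1\rho\operatorname{div}\big(\rho\,\nabla\phi(\nabla U)\big),\qquad U(\cdot,0)=U_0.\tag{4}$$

For a regular norm and Lipschitz $U_0$, equation (4) has a comparison principle and a unique continuous viscosity solution. For every $b$, the function $\mathbf 1_{\{U>b\}}$ is a viscosity supersolution (Barles et al., 1993; Giga, 2006). If $U$ is a solution, so is $c_1U+c_2$.

For other norms the coefficients of (4) may be undefined. The next theorem, proved in §A.2, gives the equation a meaning.

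**Theorem 2.1** (Dependence on the norm). *Let two regular norms lie within a factor $1+\varepsilon$ of each other, $0<\varepsilon\le1/2$, and within a factor $\Lambda$ of the Euclidean norm. The corresponding solutions of (4) with the same Lipschitz datum $U_0$ satisfy*

$$\sup_{X\times[0,T]}|U-\widetilde U|\le C\varepsilon^{1/4}\sqrt{\log(1/\varepsilon)},$$

*where $C$ depends only on $m,\rho,\Lambda,T$ and $\operatorname{Lip}(U_0)$.*

For an arbitrary norm, we define $U$ as the limit of the solutions for approximating regular norms. When $\rho$ is constant, this is the crystalline flow constructed in Chambolle et al. (2019). The proofs do not use this identification.

### 2.2 LOSS FUNCTION ASSUMPTIONS

**Assumption 2.2.** We have $\ell(y,0)=f(y)$ and $\ell(y,1)=f(1-y)$, where $f$ is smooth on $[0,1]$, $f(0)=0$, $f'(0)\ge0$ and $f''>0$.

Write $\ell'$ for the derivative in the first argument. The loss affects the limit only through the constant

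$$a=\frac4{f'(1/2)}\int_0^{1/2}f(y)\,dy.$$

*Example* 2.3. The square loss $f(y)=y^2$ has $a=1/6$. The regularized cross-entropy of Oberman & Calder (2018) also satisfies the assumption.

*Remark* 2.4. If $\lambda L_0\ge f(1/2)$, then $L_j=L_0$ in every round, for both (1) and (2). Indeed, suppose $\operatorname{Lip}(u)=L>L_0$, and put $s=1-L_0/L$. By convexity, replacing $u$ by $(1-s)u+s/2$ raises the loss by at most $sf(1/2)$. It lowers the penalty by $s\lambda L$, which is larger.

### 2.3 CONVERGENCE RESULT

Unless stated otherwise, $C,c>0$ depend only on $m$ and $f$. In particular they do not depend on the norm.

**Theorem 2.5** (Convergence with a rate). *Let the norm be arbitrary, and let $U$ solve (4) with $U_0=\operatorname{dist}(\cdot,X\setminus E_0)-\operatorname{dist}(\cdot,E_0)$. After $k\ge1$ rounds of relabelling, suppose $L=\min_{j\le k}L_j>0$, and set*

$$t_k=\sum_{j=1}^k\frac a{4L_j^2},\qquad r=Ce^{CKt_k}\frac{\sqrt{\log(k+1)}}L.$$

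*If $Kr^2\le1$, then*

$$\{U(\cdot,t_k)>r\}\subset E_k\subset\{U(\cdot,t_k)\ge-r\}.\tag{5}$$

*Remark* 2.6. The outer sets in (5) are the exact evolutions of $E_0$ eroded and dilated by $r$. This form of the error remains meaningful when the boundary pinches off, or when the zero set of $U$ develops an interior. In the regime of Remark 2.4, reaching a fixed time takes $O(L_0^2)$ rounds, so $r=O(\sqrt{\log L_0}/L_0)$.

*Remark* 2.7 (Optimality). For every norm, (5) can fail with $r=c/L$. Take $\rho=1$, $\lambda L_0\ge f(1/2)$, and $w=1/(2L_0)$ small. Let $E_0$ consist of the points within distance $\beta w$ of a coordinate hyperplane. Hyperplanes are stationary, so $U=U_0$, with maximum $\beta w$.

By uniqueness, $u_1$ depends only on the signed distance to the hyperplane. If $u_1$ reaches $1/2$, then it is at least $1/4$ on an interval of length $w$. Up to a common factor, its loss is then at least $f(1/4)(1-2\beta)w$, while the zero function has loss $2f(1)\beta w$. For small $\beta$ this is impossible, so $E_k=\emptyset$ for all $k\geq1$.

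The theorem gives the number of rounds needed to remove a cluster of labels, whether they are dirty or clean.

**Corollary 2.8.** *Take $\rho=1$, the square loss, and $\lambda L_0\ge1/4$. Let $E_0$ be a closed ball of radius $R$ in the input norm, embedded in $X$. As $L_0\to\infty$, it disappears after $(1+o(1))\,12R^2L_0^2/(m-1)$ rounds.*

*Proof.* Under (4), a ball of initial radius $R'$ has radius $\sqrt{R'^2-2(m-1)t}$. Apply (5) with $R'=R\pm r$ and $t_k=k/(24L_0^2)$. $\square$

All three of our theorems follow from one estimate, which allows an error in each round.

**Definition 2.9.** Let $0\le\varepsilon<1/2$ and $w_1,\dots,w_k\in(0,w]$. Measurable sets $E_0,\dots,E_k$ form an *$\varepsilon$-orbit* if $u_j=P_{w_j}E_{j-1}$ satisfies $u_j\ge1/2-\varepsilon$ on $E_j$ and $u_j\le1/2+\varepsilon$ off $E_j$. We write $h_j=aw_j^2$, $h=aw^2$ and $t_k=\sum_{j\le k}h_j$.

**Proposition 2.10.** *Consider an $\varepsilon$-orbit for an arbitrary norm. Let $U$ solve (4), where $U_0$ is $1$-Lipschitz and nonnegative on $E_0$. Set*

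$$r=Ce^{CKt_k}\,w\big(\sqrt{\log(k+1)}+k\varepsilon\big).$$

*If $Kr^2\le1$, then $U(\cdot,t_k)\ge-r$ on $E_k$.*

The proof is in Appendix A. A Taylor expansion of the scheme would involve derivatives of the norm, which blow up in the crystalline limit. We instead test the optimality of $u_j$ against a ramp built from the distance to the exact flow. This gives a differential inequality in the time variable alone, which becomes linear after exponentiation.

*Proof of Theorem 2.5.* By (3), the sets $E_j$ form a $0$-orbit with $w=1/(2L)$. So do their complements, since $P_w(X\setminus E)=1-P_wE$. Apply Proposition 2.10 to the sets with $U$, and to the complements with $-U$. $\square$

### 2.4 CONVERGENCE FOR FINITE DATA

Now let $x_1,\dots,x_n$ be i.i.d. with density $\rho$, and let $y_i^0=\mathbf 1_{E_0}(x_i)$. In round $j$, let $v_j:X\to[0,1]$ minimize (1) with labels $y^{j-1}$, and set $y_i^j=\mathbf 1_{\{v_j(x_i)\ge1/2\}}$. The same data points are used in every round. Put $\delta_n=(\log n/n)^{1/m}$ if $m\ge3$, and $\delta_n=(\log n)^{3/4}n^{-1/2}$ if $m=2$.

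**Theorem 2.11.** *Fix any norm and $T>0$. Assume $n\ge3$, $L_0\ge2$ and $\lambda L_0\ge f(1/2)$. Let $U$ be as in Theorem 2.5, and set*

$$t_k=\frac{ak}{4L_0^2},\qquad r_n=C\left(\frac{\sqrt{\log L_0}}{L_0}+\sqrt{L_0^3\,\delta_n\log n}\right).$$

*With probability at least $1-C/n$, for all $i$ and all $k$ with $t_k\le T$,*

$$y_i^k=1\ \text{ if }U(x_i,t_k)>r_n,\qquad y_i^k=0\ \text{ if }U(x_i,t_k)<-r_n.$$

*Here $C$ may also depend on $\rho$, $T$ and the norm.*

*Remark* 2.12. The choice $L_0=\delta_n^{-1/5}$ gives the rate $n^{-1/(5m)}$, up to logarithms. We do not claim that this exponent, or the exponent in Theorem 2.1, is sharp.

## REFERENCES

G. Barles and C. Georgelin. A simple proof of convergence for an approximation scheme for computing motions by mean curvature. *SIAM J. Numer. Anal.*, 1995.

G. Barles, H. M. Soner, and P. E. Souganidis. Front propagation and phase field theory. *SIAM J. Control Optim.*, 1993.

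L. Bungert, T. Laux, and K. Stinson. A mean curvature flow arising in adversarial training. *J. Math. Pures Appl.*, 2024.

A. Chambolle. An algorithm for mean curvature motion. *Interfaces Free Bound.*, 2004.

A. Chambolle, D. De Gennaro, and M. Morini. Discrete-to-continuum crystalline curvature flows. Preprint, 2024.

A. Chambolle, M. Morini, M. Novaga, and M. Ponsiglione. Generalized crystalline evolutions as limits of flows with smooth anisotropies. *Anal. PDE*, 2019.

A. Chambolle, M. Morini, and M. Ponsiglione. Existence and uniqueness for a crystalline mean curvature flow. *Comm. Pure Appl. Math.*, 2017.

A. Chambolle and M. Novaga. Convergence of an algorithm for the anisotropic and crystalline mean curvature flow. *SIAM J. Math. Anal.*, 2006.

M. G. Crandall and T. M. Liggett. Generation of semi-groups of nonlinear transformations on general Banach spaces. *Amer. J. Math.*, 1971.

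K. Deckelnick. Error bounds for a difference scheme approximating viscosity solutions of mean curvature flow. *Interfaces Free Bound.*, 2000.

M. Elsey and S. Esedoḡlu. Threshold dynamics for anisotropic surface energies. *Math. Comp.*, 2018.

L. C. Evans. Convergence of an algorithm for mean curvature motion. *Indiana Univ. Math. J.*, 1993.

L. C. Evans, M. Feldman, and R. F. Gariepy. Fast/slow diffusion and collapsing sandpiles. *J. Differential Equations*, 1997.

N. García Trillos and D. Slepčev. On the rate of convergence of empirical measures in ∞-transportation distance. *Canad. J. Math.*, 2015.

Y. Giga. *Surface Evolution Equations*. Birkhäuser, 2006.

Y. Giga and N. Požár. Approximation of general facets by regular facets with respect to anisotropic total variation energies and its application to crystalline mean curvature flow. *Comm. Pure Appl. Math.*, 2018.

T. Ilmanen. The level-set flow on a manifold. *Proc. Sympos. Pure Math.*, 1993.

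H. Ishii, G. E. Pires, and P. E. Souganidis. Threshold dynamics type approximation schemes for propagating fronts. *J. Math. Soc. Japan*, 1999.

K. Ishii. Optimal rate of convergence of the Bence–Merriman–Osher algorithm for motion by mean curvature. *SIAM J. Math. Anal.*, 2005.

K. Kuwada. Space-time Wasserstein controls and Bakry–Ledoux type gradient estimates. *Calc. Var. PDE*, 2015.

T. Laux and J. Lelmi. Large data limit of the MBO scheme for data clustering: convergence of the dynamics. *J. Mach. Learn. Res.*, 2023.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms*, 2007.

B. Merriman, J. Bence, and S. Osher. Diffusion generated motion by mean curvature. UCLA CAM report, 1992.

A. M. Oberman and J. Calder. Lipschitz regularized deep neural networks generalize. 2018. Later version with C. Finlay and B. Abbasi, arXiv:1808.09540.

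## A PROOFS

### A.1 PROOFS FOR REGULAR NORMS

In this section the norm is regular. Fix a solution $U$ of (4) and a level $b$, and write

$$F(t)=\{U(\cdot,t)\le b\},\qquad D(x,t)=\operatorname{dist}(x,F(t)).$$

Infima over empty sets are $+\infty$. The function $D$ is lower semicontinuous. Define

$$\mathcal Aq=\operatorname{tr}\big(\nabla^2\phi(\nabla q)\nabla^2q\big)+\nabla\phi(\nabla q)\cdot\nabla\log\rho,$$

so that (4) reads $\partial_tU=\phi(\nabla U)\mathcal AU$. With $N(x)=\|x\|$, duality gives $\phi(\nabla N)=1$ and $\nabla\phi(\nabla N(x))=x/\|x\|$. Taking the divergence,

$$\operatorname{tr}\big(\nabla^2\phi(\nabla N(x))\nabla^2N(x)\big)=\frac{m-1}{\|x\|}.\tag{6}$$

Second derivatives of the norm enter our constants only through (6).

**Lemma A.1.** *If $r_0>0$ and $Kr_0^2\le1$, then $t\mapsto\max(D(x,t),r_0)+2mt/r_0$ is nondecreasing for each $x$.*

*Proof.* Suppose $D(x,t_0)>R>r_0$, and let $R(t)=R-2m(t-t_0)/r_0$. Choose a smooth nondecreasing $\chi$ which vanishes exactly on $(-\infty,0]$ and equals $1$ on $[r_0/2,\infty)$. Consider $Q(y,t)=\chi(R(t)-\|y-x\|)$ for as long as $R(t)\ge r_0$.

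Where $\chi'\ne0$ we have $\|y-x\|\ge r_0/2$, so (6) gives

$$\phi(\nabla Q)\mathcal AQ\ge-\chi'\cdot\big(2(m-1)/r_0+\sqrt K\big)\ge\partial_tQ.$$

Elsewhere the first and second derivatives of $Q$ vanish. Thus $Q$ is a smooth subsolution with compact support, and $Q\le\mathbf 1_{\{U>b\}}$ at time $t_0$. Comparison gives $D(x,t)\ge R(t)$. Let $R\uparrow D(x,t_0)$. $\square$

**Lemma A.2.** *Let $q$ and $\xi$ be smooth. Suppose $D(x,t)-q(x)-\xi(t)$ has a local minimum at $(x_0,t_0)$, with $t_0>0$ and $s=D(x_0,t_0)\in(0,\infty)$. Then $\phi(\nabla q(x_0))=1$, and for every $\alpha>0$,*

$$\mathcal Aq(x_0)\le\alpha^2\xi'(t_0)+\frac{m(1-\alpha)^2}s+Ks\max(1,\alpha^2).\tag{7}$$

*Proof.* Choose $y_0\in F(t_0)$ with $x_0=y_0+sz$ and $\|z\|=1$. The function $\|x-y_0\|-q(x)$ has a local minimum at $x_0$. Hence $p=\nabla q(x_0)$ equals $\nabla N(z)$, so $\phi(p)=1$ and $\nabla\phi(p)=z$.

Put $x(y)=x_0+(y-y_0)/\alpha$ and

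$$Q(y,t)=q(x(y))-q(x_0)+\xi(t)-\xi(t_0)+s-\|x(y)-y\|.$$

If $y\in F(t)$ and $(y,t)$ is near $(y_0,t_0)$, then $\|x(y)-y\|\ge D(x(y),t)$, so $Q(y,t)\le0$. Therefore $\mathbf 1_{\{U>b\}}-Q$ has a local minimum at $(y_0,t_0)$. At that point,

$$\nabla Q=p,\qquad\alpha^2\nabla^2Q=\nabla^2q(x_0)-(1-\alpha)^2\nabla^2N(sz).$$

Let $\beta(\tau)=z\cdot\nabla\log\rho(y_0+\tau z)$. The supersolution inequality and (6) give

$$\mathcal Aq(x_0)\le\alpha^2\xi'(t_0)+\frac{(m-1)(1-\alpha)^2}s+\beta(s)-\alpha^2\beta(0).$$

By the choice of $K$, we have $\beta'\le K-\beta^2$. If $g$ is affine with $g(0)=\alpha$ and $g(s)=1$, then

$$(g^2\beta)'\le2gg'\beta-g^2\beta^2+Kg^2\le g'^2+Kg^2.$$

Integrating over $[0,s]$ proves (7). $\square$

The next lemma computes the displacement $\Theta_w(\kappa)$ that balances a curvature $\kappa$ across a ramp of width $2w$.

**Lemma A.3.** *There are $c_0,C_0>0$, depending only on $f$, and a continuous function $\Theta_w(\kappa)\in(-w,w)$, defined for $|\kappa|w<c_0$, such that*

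$$\Theta_w(\kappa)\le aw^2(\kappa+C_0w\kappa^2),\tag{8}$$

*and such that the solution of*

$$\sigma'+\kappa\sigma=\ell'\Big(\frac12+\frac s{2w},\mathbf 1_{\{s\ge\Theta_w(\kappa)\}}\Big),\qquad\sigma(-w)=0,\tag{9}$$

*is nonnegative on $[-w,w]$.*

*Proof.* By scaling, assume $w=1$. Set

$$I(\kappa,\delta)=\int_{-1}^\delta f'\Big(\frac{1+s}2\Big)e^{\kappa s}ds-\int_\delta^1f'\Big(\frac{1-s}2\Big)e^{\kappa s}ds.$$

At the origin, $I=0$, $\partial_\delta I=2f'(1/2)$ and $\partial_\kappa I=-8\int_0^{1/2}f$. The implicit function theorem gives a solution $\Theta_1(\kappa)=a\kappa+O(\kappa^2)$ of $I(\kappa,\Theta_1)=0$. The function $e^{\kappa s}\sigma(s)$ starts at zero, increases until $s=\Theta_1$, and then decreases to $I(\kappa,\Theta_1)=0$. $\square$

We now analyze one round. For $u=P_wE$, define

$$G(t)=\inf_{\{u>0\}}\big[D(x,t)+w(1-2u(x))\big].\tag{10}$$

By compactness of $X$, both $G$ and $t\mapsto\operatorname{dist}(E,F(t))$ are lower semicontinuous.

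We have $u\le(1-\operatorname{dist}(\cdot,E)/2w)_+$, since taking the minimum with this function does not increase the loss. Thus $\operatorname{dist}(x,E)\le2w(1-u(x))$ on $\{u>0\}$, and

$$\operatorname{dist}(E,F(t))\le G(t)+w.\tag{11}$$

The main step is to replace $w$ in (11) by $\Theta_w$.

**Lemma A.4.** *Suppose a smooth function $\xi$ touches $G$ from below at $t_0>0$, where $w<G(t_0)<\infty$. Suppose $|\bar\kappa|w<c_0$ and that, for some $\alpha>0$, the right side of (7) is at most $\bar\kappa$ whenever $|s-G(t_0)|\le w$. Then*

$$\operatorname{dist}(E,F(t_0))\le G(t_0)+\Theta_w(\bar\kappa).$$

*Proof.* Suppose not. Then there is $\kappa>\bar\kappa$ with $|\kappa|w<c_0$ and

$$\operatorname{dist}(E,F(t_0))>\xi(t_0)+\Theta_w(\kappa).\tag{12}$$

After subtracting $(t-t_0)^2$ from $\xi$, choose a compact interval $I\subset(0,\infty)$ centered at $t_0$ on which $G-\xi\ge(t-t_0)^2$ and $\xi>w$. For small $\eta>0$, set

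$$d(x)=\min_{t\in I}\,[D(x,t)-\xi(t)],\qquad\bar u=\Big(\frac12+\frac{d-\eta}{2w}\Big)_+,\qquad\psi=(u-\bar u)_+.$$

The open set $\Omega=\{\psi>0\}$ is nonempty, by (10) at $t_0$. Since $d$ is $1$-Lipschitz, $u-\psi=\min(u,\bar u)$ is admissible in Definition 1.3. Optimality of $u$ gives

$$\int_X\ell'(u,\mathbf 1_E)\,\psi\,\rho\,dx\le0.\tag{13}$$

We will prove the opposite strict inequality.

Let $x\in\Omega$, and let $t_x$ attain the minimum in $d(x)$. Since $u(x)>0$ and $u(x)>\bar u(x)$,

$$(t_x-t_0)^2\le G(t_x)-\xi(t_x)\le d(x)+w(1-2u(x))<\eta.$$

Thus $-w<d<w+\eta$ on $\Omega$, and $t_x\to t_0$ uniformly as $\eta\to0$. By (12) and lower semicontinuity, for small $\eta$,

$$d-\eta>\Theta_w(\kappa)\quad\text{on }E\cap\Omega.\tag{14}$$

Near $\overline\Omega$, the distance $D(x,t)\ge d(x)+\xi(t)$ is bounded away from zero for $t\in I$. There $d$ is an infimum of functions $\|x-y\|-\xi(t)$ with uniformly bounded Hessians. It is therefore locally semiconcave, and twice differentiable almost everywhere.

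At a point $x\in\Omega$ of twice differentiability, apply Lemma A.2 at $(x,t_x)$. Take for $q$ the second order Taylor polynomial of $d$, minus an arbitrarily small multiple of $|\cdot-x|^2$. Since $D(x,t_x)=d(x)+\xi(t_x)$ is within $w+o(1)$ of $G(t_0)$, we obtain, for small $\eta$,

$$\phi(\nabla d)=1,\qquad\mathcal Ad\le\kappa\qquad\text{a.e. in }\Omega.$$

Put $z=\nabla\phi(\nabla d)$. For every Lipschitz $\zeta\ge0$ vanishing off $\Omega$,

$$-\int_\Omega z\cdot\nabla\zeta\,\rho\,dx\le\kappa\int_\Omega\zeta\,\rho\,dx.\tag{15}$$

To see this, modify $\phi$ on $\{\phi<1/2\}$ so that it is smooth and convex, mollify $d$, and integrate by parts. For the mollifications $d_\iota$, the functions $\mathcal Ad_\iota$ are uniformly bounded above on $\Omega$ and converge almost everywhere to $\mathcal Ad$. Fatou's lemma gives (15).

Take $\zeta=\sigma(d-\eta)\psi$, with $\sigma$ from (9), extended by zero to the left of $-w$. We have $z\cdot\nabla d=1$ and $\|z\|=1$. So, almost everywhere on the part of $\Omega$ where $\sigma>0$,

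$$z\cdot\nabla\psi=z\cdot\nabla u-\frac1{2w}\le0.$$

Hence (15) yields $\int_\Omega(\sigma'+\kappa\sigma)\psi\rho\,dx\ge0$, with $\sigma$ evaluated at $d-\eta$.

Finally, $\ell'(\cdot,1)\le0\le\ell'(\cdot,0)$, so (9), (14) and strict convexity give

$$\sigma'+\kappa\sigma\le\ell'(\bar u,\mathbf 1_E)<\ell'(u,\mathbf 1_E)\quad\text{a.e. in }\Omega.$$

This contradicts (13). $\square$

We can now iterate.

**Lemma A.5.** *There is $C_1=C_1(m,f)$ with the following property. If an $\varepsilon$-orbit satisfies $\operatorname{dist}(E_0,F(0))\ge r$, where*

$$Kr^2\le1,\qquad Kt_k\le\frac1{72},\qquad r\ge C_1w\big(\sqrt{\log(k+1)}+k\varepsilon\big),$$

*then $\operatorname{dist}(E_k,F(t_k))\ge r/4$.*

*Proof.* We take $C_1$ large, so that in particular $w\le r/8$. Let $G_0(t)=\operatorname{dist}(E_0,F(t))$, and for $j\ge1$ define $G_j$ by (10) with $u_j$ and $w_j$. By Definition 2.9,

$$\operatorname{dist}(E_j,F(t))\ge G_j(t)-2\varepsilon w.\tag{16}$$

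Set

$$\gamma=\frac r{32m},\qquad\theta=\frac\gamma h,\qquad M=e^{\theta r/2},\qquad W_j=\exp\big(\theta\max(G_j,r/4)\big).$$

Each $G_j$ is an infimum of functions $D(x,t)+c_x$ with $|c_x|\le r/8$. Lemma A.1 with $r_0=r/8$ therefore shows that

$$e^{t/2h}W_j(t)\ \text{ is nondecreasing.}\tag{17}$$

We compare $W_j$ with the solution of a linear system. Let $e_j=9Krh_j+2\varepsilon w$, and define

$$Z_0(t)=e^{\theta r-t/h},\qquad Z_j+h_jZ_j'=e^{-\theta e_j}Z_{j-1},\qquad Z_j(0)=0\quad(j\ge1).$$

These functions are smooth, lie in $[0,e^{\theta r}]$, and vanish at infinity. We claim that

$$Z_j-W_j\le jM\quad\text{on }[0,\infty).\tag{18}$$

For $j=0$ this follows from (17). Suppose it holds for $j-1$ and fails for $j$. The upper semicontinuous function $Z_j-W_j$ then has a maximum greater than $jM$ at some $t_0>0$. In the rest of the induction step, functions without arguments are evaluated at $t_0$. Note that $G_j<r$, since $W_j<Z_j$.

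Comparing with times $t<t_0$ and using (17) gives $Z_j'\ge-W_j/2h$. Equivalently,

$$V:=\frac{Z_j'}{\theta W_j}\ge-\frac1{2\gamma}.$$

The equation for $Z_j$ becomes

$$Z_j-W_j=e^{-\theta e_j}Z_{j-1}-(1+\theta h_jV)W_j,\qquad\text{with }1+\theta h_jV\ge\tfrac12.\tag{19}$$

If $G_{j-1}\le r/2$, then $W_{j-1}\le M$. Now (19) gives $Z_j-W_j\le Z_{j-1}\le jM$, a contradiction.

If $G_{j-1}>r/2$, then (11) and (16) give $G_j>r/4$. This persists near $t_0$ by lower semicontinuity. So the function

$$\xi(t)=\theta^{-1}\log\big(W_j(t_0)+Z_j(t)-Z_j(t_0)\big)$$

touches $G_j$ from below at $t_0$, with slope $V$. Choose

$$\alpha=\frac1{1+\gamma V}\in(0,2],\qquad y=1-\alpha\in[-1,1).$$

If $|s-G_j|\le w_j$, then $r/8\le s\le2r$, and the right side of (7) is at most

$$\frac{\alpha y}\gamma+\frac{y^2}\gamma+8Kr=\frac y\gamma+8Kr=:\bar\kappa.$$

Since $Kr\le1/r$ and $w/r$ is small, we have $|\bar\kappa|w<c_0$ and $C_0w\bar\kappa^2\le y^2/(4\gamma)+Kr$. Also $y+y^2/4\le-\log(1-y)=\log(1+\theta hV)$. Thus (8) and concavity of the logarithm give

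$$\Theta_{w_j}(\bar\kappa)\le\frac{h_j}{\theta h}\log(1+\theta hV)+9Krh_j\le\frac1\theta\log(1+\theta h_jV)+9Krh_j.$$

Combining this with Lemma A.4 and (16), and exponentiating, we find

$$e^{-\theta e_j}W_{j-1}\le(1+\theta h_jV)W_j.$$

By (19), $Z_j-W_j\le e^{-\theta e_j}(Z_{j-1}-W_{j-1})\le(j-1)M$. This contradiction proves (18).

It remains to estimate $Z_k(t_k)$. Let $S$ be a sum of independent exponential random variables with means $h_1,\dots,h_k$. Solving the system gives

$$Z_k(t)=e^{-\theta\sum_je_j}\,\mathbb E\big[Z_0(t-S);\,S\le t\big].$$

The variable $S$ has a log-concave density, mean $t_k$, and standard deviation at most $h\sqrt k$. A log-concave density on $\mathbb R$ with mean zero and variance one is bounded below by a universal constant on $[-1/9,1/9]$ (Lovász & Vempala, 2007, §5). Hence $\mathbb P(t_k-h\le S\le t_k)\ge c/\sqrt k$.

The hypotheses give $\sum_je_j\le r/4$. Since $\theta r=r^2/(32maw^2)$, for large $C_1$ we obtain

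$$Z_k(t_k)\ge ck^{-1/2}e^{\theta r/4}M\ge(k+1)M.$$

By (18), $W_k(t_k)\ge M$, that is, $G_k(t_k)\ge r/2$. The lemma follows from (16). $\square$

*Proof of Proposition 2.10 for regular norms.* Take $b=-r$, so that $\operatorname{dist}(E_0,F(0))\ge r$. For large $C$, the condition $Kr^2\le1$ implies $Kh\le1/144$. We can therefore divide the rounds into at most $1+144Kt_k$ consecutive blocks, each of duration at most $1/(72K)$. When $K=0$ there is one block.

Apply Lemma A.5 to the successive blocks with $r,r/4,r/16,\dots$. The factor $Ce^{CKt_k}$ ensures that its hypotheses hold each time. Hence $E_k$ is disjoint from $F(t_k)$. $\square$

### A.2 PROOFS FOR GENERAL NORMS AND FINITE DATA

Changing the norm and sampling the data are both perturbations of the admissible class. We handle them together by a truncation argument of Stampacchia type.

**Lemma A.6.** *Let $\mathcal K$ and $\widetilde{\mathcal K}$ be convex classes of measurable functions $X\to[0,1]$. Suppose each class is closed under $(v,v')\mapsto\min(v,v'+s)$ and $(v,v')\mapsto\max(v,v'-s)$ for $s\ge0$. Suppose also that every member of either class is uniformly within $\varepsilon$ of a member of the other. If $u$ and $\tilde u$ minimize $\int\ell(\cdot,\mathbf 1_E)\rho\,dx$ over the respective classes, then*

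$$\int_X(|u-\tilde u|-s)_+\,\rho\,dx\le2e^{-cs^2/\varepsilon}\qquad\text{for all }s\ge0.$$

*Proof.* Choose $v\in\mathcal K$ within $\varepsilon$ of $\tilde u$, and $\tilde v\in\widetilde{\mathcal K}$ within $\varepsilon$ of $u$. Set

$$\psi=(u-\tilde u-s)_+,\qquad\psi_1=(u-v-s-\varepsilon)_+,\qquad\psi_2=(\tilde v-\tilde u-s-\varepsilon)_+.$$

Then $0\le\psi-\psi_i\le2\varepsilon\mathbf 1_{\{\psi>0\}}$. Since $u-\psi_1\in\mathcal K$ and $\tilde u+\psi_2\in\widetilde{\mathcal K}$, optimality gives

$$\int\ell'(u,\mathbf 1_E)\psi_1\rho\,dx\le0\le\int\ell'(\tilde u,\mathbf 1_E)\psi_2\rho\,dx.$$

Write $\Phi(s)=\int\psi\rho\,dx$. As $f''\ge c$ and $f'$ is bounded, for almost every $s$,

$$cs\,\Phi(s)\le\int\big(\ell'(u,\mathbf 1_E)-\ell'(\tilde u,\mathbf 1_E)\big)\psi\rho\,dx\le C\varepsilon\int_{\{\psi>0\}}\rho\,dx=-C\varepsilon\,\Phi'(s).$$

Integrate this inequality using $\Phi(0)\le1$, and then exchange $u$ and $\tilde u$. $\square$

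The lemma applies to the classes in Definition 1.3 for two norms within a factor $1+\varepsilon$, because $v\mapsto v/(1+\varepsilon)$ maps each class into the other. In this case $u-\tilde u$ is $C/w$-Lipschitz. For $\varepsilon\le w\le1$, a value $|u-\tilde u|\ge s+2\varepsilon$ would make the integral in the lemma at least $c\varepsilon(\varepsilon w)^m$. Therefore, for $\varepsilon\le1/2$,

$$\|P_wE-\widetilde P_wE\|_\infty\le C\sqrt{\varepsilon\log(1/\varepsilon)},\tag{20}$$

where $C$ also depends on $\rho$ and $\Lambda$. For any fixed $w>0$, the same argument shows that the left side tends to zero with $\varepsilon$.

*Proof of Theorem 2.1.* Use the square loss. We may assume that $\varepsilon$ is small and, after rescaling, that $U_0$ is $1$-Lipschitz in both norms.

Suppose first that $0<t\le a\sqrt\varepsilon$. Lemma A.1 with $r_0=\sqrt t$, applied to every level of $\pm U$, gives $|U(\cdot,t)-U_0|\le(2m+1)\sqrt t$. The same holds for $\widetilde U$, which settles this case.

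If $a\sqrt\varepsilon<t\le T$, take $k=\lceil t/(a\sqrt\varepsilon)\rceil$, and define $w$ by $kaw^2=t$. Then $\varepsilon^{1/4}/2\le w\le\varepsilon^{1/4}$. Fix a level $b$, and run a $0$-orbit of constant width $w$ for the first norm, starting from $E_0=\{U_0\ge b\}$. By (20), it is a $C\sqrt{\varepsilon\log(1/\varepsilon)}$-orbit for the second norm.

Since $kw\le C\varepsilon^{-1/4}$, the regular case of Proposition 2.10, applied to the sets and to their complements, gives

$$\{U(\cdot,t)>b+r\}\subset E_k\subset\{\widetilde U(\cdot,t)\ge b-r\},\qquad r=C\varepsilon^{1/4}\sqrt{\log(1/\varepsilon)}.$$

As $b$ is arbitrary, $U\le\widetilde U+2r$. Now exchange the norms. $\square$

*Proof of Proposition 2.10 for general norms.* Choose regular norms $\|\cdot\|_i\ge\|\cdot\|$ converging to $\|\cdot\|$. For each of them, $U_0$ is $1$-Lipschitz and the same $K$ is valid. By the observation after (20), the given orbit is an $(\varepsilon+o(1))$-orbit for $\|\cdot\|_i$. Apply the regular case, whose constant does not depend on $i$, and pass to the limit using Theorem 2.1. Enlarging $C$ absorbs the $o(1)$ term. $\square$

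*Proof of Theorem 2.11.* Since $|U|\le\operatorname{diam}X$, we may assume that the expression in parentheses in $r_n$ is small.

By García Trillos & Slepčev (2015), with probability at least $1-C/n$ there is a map $\pi:X\to\{x_1,\dots,x_n\}$ which moves points by at most $C\delta_n$, and whose fibers each have $\rho$-mass $1/n$. After a change on a null set, this bound holds everywhere and $\pi(x_i)=x_i$. Define

$$E_j^n=\pi^{-1}\{x_i:y_i^j=1\},\qquad w=\frac1{2L_0},\qquad u_j=P_wE_{j-1}^n.$$

Let $\mathcal K$ be the class of $L_0$-Lipschitz functions $X\to[0,1]$, and let $\widetilde{\mathcal K}=\{v\circ\pi:v\in\mathcal K\}$. By Remark 2.4, $v_j\circ\pi$ minimizes $\int\ell(\cdot,\mathbf 1_{E_{j-1}^n})\rho\,dx$ over $\widetilde{\mathcal K}$. So Lemma A.6 applies with $\varepsilon=CL_0\delta_n$. That lemma is deterministic, so it does not matter that the labels depend on the sample.

On each fiber, $u_j-v_j\circ\pi$ oscillates by at most $2\varepsilon$. If its absolute value reaches $s+3\varepsilon$, the integral in Lemma A.6 is at least $\varepsilon/n$. It follows that

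$$\|u_j-v_j\circ\pi\|_\infty\le\varepsilon':=C\sqrt{L_0\delta_n\log n}.$$

Hence the sets $E_j^n$ form an $\varepsilon'$-orbit.

Finally, $U_0\ge-C\delta_n$ on $E_0^n$, and $U_0\le C\delta_n$ off $E_0^n$. Apply Proposition 2.10 to the orbit with $U+C\delta_n$, and to its complements with $-U+C\delta_n$. Since $k\le CL_0^2$, the total error is at most

$$C\Big(\frac{\sqrt{\log L_0}}{L_0}+L_0\varepsilon'+\delta_n\Big)\le r_n.\qquad\square$$
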